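\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hn}{hn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Msd}{M}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textsc{ListAndHalve}}

\title{Multiclass Convex Node Classification\\ on Graphs without Large Cliques}
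\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the classification of the nodes of a graph whose $k$ classes are
geodesically convex. Sokolov et al.\ (2025) bounded the number of self-directed
mistakes in terms of the largest clique minor. They asked whether the clique
number $\omega$ can take its place, also for more than two classes. We show that
a bounded clique number suffices for polylogarithmically many mistakes, with any
fixed number of classes. More precisely, every graph on $n$ nodes has at most
$2^{\Lambda}$ convex $k$-labelings, where
$\Lambda=(\log n)^{\scO(k\log\omega+k^2\log k)}$, and they can be listed in time
$2^{\scO(\Lambda)}$. Hence $\Lambda$ mistakes suffice, even if an adversary
orders the nodes. When $k$ and $\omega$ grow with $n$, the worst-case number of
mistakes is $n^{o(1)}$ if and only if $k\omega=n^{o(1)}$. The upper bounds extend
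to labelings that are only close to convex. Finally, we conclude that
partitioning a graph into $k$ convex sets, which is NP-complete in general, takes
quasi-polynomial time on graphs of bounded clique number.
\end{abstract}

\section{Introduction}

A learner is given a graph $G=(V,E)$ on $n$ nodes, each of which carries a hidden
label from $[k]=\{1,\dots,k\}$. It predicts the labels one at a time, sees the
true label after each prediction, and tries to err as rarely as possible. In
\emph{self-directed} learning \citep{goldman1994,bendavid1997} the learner decides
which node comes next. In \emph{online} learning \citep{littlestone1988} an
adversary does. We assume that the labeling is \emph{convex}: no shortest path
between two nodes of one class visits another class.

Which graphs make such labelings easy to learn? Large cliques are an obvious
obstacle, since every labeling of a clique is convex. \citet{sokolov2025} showed
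that few mistakes suffice if $G$ has no large clique \emph{minor}. With $h(G)$
denoting the size of the largest one, their self-directed algorithms make
$\scO(h(G)^4\log n)$ mistakes for two classes and $\scO(2^kh(G)^{4k}\log n)$
mistakes for $k$ classes. They asked whether $h(G)$ can be replaced by the clique
number $\omega(G)$, both for two classes and in the multiclass case. The two
parameters can be very far apart. A subdivided clique is triangle-free and has
$h(G)\geq\sqrt n$, so on triangle-free graphs these bounds may say nothing.

This paper addresses the multiclass question. We prove that, for a fixed number
of classes, large cliques are the only obstacle to learning with $n^{o(1)}$
mistakes, and that a bounded clique number gives polylogarithmically many.
Convexity gives no evident reduction to two classes. A union of classes need not
be convex, and a shortest path between two classes may cross a third. We
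therefore study one class at a time, as a convex set whose complement is a union
of $k-1$ convex sets, and show that a graph without large cliques has few such
sets.

\paragraph{Main contributions.}
\begin{enumerate}
\item We show that a graph with clique number $\omega$ has at most $2^\Lambda$
convex $k$-labelings, where $\Lambda=(\log n)^{\scO(k\log\omega+k^2\log k)}$. We
give an algorithm, \Alg, that lists them in time $2^{\scO(\Lambda)}$ and then makes
at most $\Lambda$ mistakes in any order of the nodes (Theorem~\ref{thm:main}).
\item We extend the mistake bound to $2.41(M^*+\Lambda)$ for labelings that become
convex after changing $M^*$ labels (Section~\ref{sec:near}).
\item We determine when $n^{o(1)}$ mistakes can be guaranteed for growing $k$ and
$\omega$: exactly when $k\omega=n^{o(1)}$ (Section~\ref{sec:lower}).
\item We obtain quasi-polynomial algorithms for finding, counting and extending
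convex $k$-partitions of graphs of bounded clique number
(Section~\ref{sec:families}).
\end{enumerate}
These results stop short of the strongest form of the question of
\citet{sokolov2025}. They asked for a polynomial dependence on $\omega$, whereas
ours is $\omega^{\scO(k\log\log n)}$. Our running time is also quasi-polynomial
rather than polynomial.

\paragraph{Related work.}
Convex labelings of graphs were studied in active learning by
\citet{thiessen2021}, in online learning by \citet{thiessen2022}, and in
self-directed learning by \citet{sokolov2025}. Deciding whether a graph has a
partition into $k$ nonempty convex sets is NP-complete for each fixed $k\geq2$
\citep{artigas2011}, and so is extending a partial labeling to a convex
bipartition \citep{seiffarth2023}.

The closest earlier result is due to \citet{grippo2016}, who list the convex
$k$-partitions of a \emph{bipartite} graph in polynomial time for fixed $k$. They
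show that one edge between each pair of adjacent classes determines the
partition. Their argument uses that no node is equidistant from the two ends of an
edge, which fails as soon as there is an odd cycle. For $k\geq3$ we know of no
earlier subexponential bound on the number of convex $k$-partitions in terms of
$k$ and $\omega$, even for triangle-free graphs.

More is known for two classes. \citet{glantz2017} list the convex bipartitions of
bipartite and planar graphs. \citet{chepoi2024} bounds their VC dimension by
$\omega$ in chordal and Helly graphs. \citet{nair2026} solves the extension
problem in weakly bridged graphs, pseudo-modular graphs and matroid basis graphs.
For the stronger requirement that both classes be closed under induced paths,
\citet{bressan2025} give counting bounds and efficient learners on all graphs.

Our proofs borrow three standard techniques. We count by lowering the degree of
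monomials, as in algebraic proofs of Sauer's lemma
\citep{frankl1983,smolensky1997}. We list by computing common eigenvectors of
multiplication maps, as in polynomial system solving \citep{moller1995}. We make
random variables nearly independent by conditioning on a few of them, an argument
known as pinning or correlation rounding
\citep{montanari2008,barak2011,raghavendra2012}. Our counting theorem is similar
in spirit to the result of \citet{nelson2019} that a simple matroid without large
independent flats has size exponential in its rank.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is simple, connected and unweighted, with $n\geq4$ nodes and
clique number $\omega\geq2$. The number of classes satisfies $2\leq k\leq n$, and
we write $s=k-1$. The logarithm $\log$ is binary, and the constants hidden in
$\scO(\cdot)$ are absolute. For $\scH\subseteq[k]^V$, let $\Msd(\scH)$ be the
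smallest number of mistakes that a deterministic self-directed learner can
guarantee for all labelings in $\scH$. An online mistake bound is also an upper
bound on $\Msd(\scH)$.

\paragraph{Graph convexity.}
The \emph{interval} $I(x,z)$ consists of the nodes on shortest paths between $x$
and $z$. A set $A\subseteq V$ is \emph{convex} if $I(x,z)\subseteq A$ for all
$x,z\in A$. The \emph{hull} $\conv(S)$ is the smallest convex set containing $S$,
and it can be computed in polynomial time. We say that $S$ \emph{generates}
$\conv(S)$. The \emph{hull number} $\hn(A)$ of a convex set $A$ is the size of a
smallest set that generates it. A \emph{coatom} of $A$ is a maximal convex proper
subset $B$ of $A$. Thus $B\cup\{x\}$ generates $A$ for every $x\in A\setminus B$.
Any convex proper subset of $A$ can be extended greedily to a coatom in polynomial
time.

\paragraph{Convex labelings and polytopes.}
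Let $\scH_k$ be the set of labelings $y:V\to[k]$ whose classes $y^{-1}(i)$ are all
convex. Classes may be empty. We call a convex set $C$ an \emph{$s$-polytope} if
$V\setminus C$ is a union of $s$ convex sets, which may overlap or be empty. The
name is suggested by intersections of $s$ Euclidean halfspaces. Every class of a
labeling in $\scH_k$ is an $s$-polytope.

\section{Learning convex $k$-partitions}\label{sec:main}

This section presents our algorithm and its mistake bound. All proofs are given in
the appendix. We start from the \textsc{Halving} algorithm
\citep{littlestone1988}, which predicts a most frequent label among the hypotheses
that are still consistent. Each mistake eliminates at least half of them, so it
makes at most $\log|\scH_k|$ mistakes. Our task is to bound and to list $\scH_k$.

Counting all convex sets is of no use. Subdivide every edge of $K_t$ once. Any set
of original nodes, together with the midpoints of the edges among them, is convex.
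This triangle-free graph therefore has $2^{\Omega(\sqrt n)}$ convex sets. We will
count only the $s$-polytopes, with the help of the following certificates.

\begin{definition}[Obstruction]\label{def:obstruction}
An \emph{obstruction} for a convex set $A$ is a pair $(P,W)$ of subsets of $A$,
with $P$ convex, such that
\begin{enumerate}
\item[(O1)] $P\cup W$ generates $A$;
\item[(O2)] $P\cup W'$ does not generate $A$ for any proper subset $W'$ of $W$;
\item[(O3)] $W$ cannot be split into $s$ possibly empty parts whose hulls are all
disjoint from $P$.
\end{enumerate}
\end{definition}

For example, if $A$ is a large star, let $W$ consist of $s+1$ leaves and let
$P=A\setminus W$. By (O3), no $s$-polytope contains $P$ and avoids $W$. By (O1),
(O2) and inclusion--exclusion, whether an $s$-polytope contains $A$ is then a linear
function of which smaller convex sets it contains. This gives our first step.

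\begin{proposition}\label{prop:list}
Let $d\geq1$ be an integer. Suppose that every convex set $A$ with $\hn(A)\geq d$
has an obstruction. Then there are at most $n^d$ $s$-polytopes, and
$|\scH_k|\leq n^{sd}$. If moreover such an obstruction with $|W|\leq d$ can always
be found in time $n^{\scO(d)}$, then $\scH_k$ can be listed in time $n^{\scO(kd)}$.
\end{proposition}

It remains to find obstructions. The clique number enters through a single lemma.
Call a map $f$ on a convex set $H$ \emph{free} if $f(z)\in\{f(x),f(x')\}$ whenever
$x,x'\in H$ and $z\in I(x,x')$. Equivalently, every union of fibers of $f$ is
convex.

\begin{lemma}\label{lem:clique}
A free map on a convex set takes at most $\omega$ values.
\end{lemma}

Next we give coordinates to a convex set of large hull number. The coordinates,
called marks, are arranged in a tree so that different branches can be controlled
independently.

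\begin{definition}[Frame]\label{def:frame}
An \emph{$(m,N,L)$-frame} on a convex set $K$ consists of a complete $N$-ary rooted
tree of depth $L$ and the following data. Each vertex $\alpha$ of the tree has a
convex \emph{block} $K_\alpha$, and the block of the root is $K$. Each leaf has $m$
\emph{marks} of its own, and each mark $u$ has a coatom $B_u$ of $K$. The
\emph{support} of a node $x\in K$ is
\[
\supp(x)=\{u : x\notin B_u\}.
\]
A \emph{selection} at an inner vertex with children $\alpha_1,\dots,\alpha_N$ is a
choice of nodes $w_r\in K_{\alpha_r}$ and marks $u_r\in\supp(w_r)$ for $r\in[N]$. Its
\emph{pair} is $(P,W)$ with $P=\bigcap_rB_{u_r}$ and $W=\{w_1,\dots,w_N\}$. We require:
\begin{enumerate}
\item[(F1)] Each block is contained in the block of its parent. The support of a
node of $K_\alpha$ contains only marks from the subtree rooted at $\alpha$.
\item[(F2)] For each mark $u$, the block of its leaf contains a node with support
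$\{u\}$.
\item[(F3)] For the pair $(P,W)$ of any selection, $P\cup W$ generates $K$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:frame}
Let $m,N\geq2$ and $L\geq0$. Every convex set $K$ with $\hn(K)\geq mN^L$ has an
$(m,N,L)$-frame, and one can be computed in time $n^{\scO(mN^L)}$.
\end{lemma}

The pair of a selection satisfies (O1) by (F3). It also satisfies (O2), since
$P\cup(W\setminus\{w_r\})\subseteq B_{u_r}$ by (F1). Call a frame \emph{clean} if no
such pair satisfies (O3). The central step is that supports must grow as we move up
a clean frame.

\begin{lemma}[Growth]\label{lem:growth}
In a clean $(m,N,L)$-frame, let $\alpha_1,\dots,\alpha_N$ be the children of an inner
vertex. Let $t\geq1$ be an integer, and let $w_r\in K_{\alpha_r}$ satisfy
$|\supp(w_r)|\geq t$ for all $r\in[N]$.
\begin{enumerate}
\item[(a)] If $N>\omega s^t$, then some $x\in\conv(\{w_1,\dots,w_N\})$ has
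$|\supp(x)|\geq t+1$.
\item[(b)] If $N\geq N^*$, then some $x\in\conv(\{w_1,\dots,w_N\})$ has
$|\supp(x)|\geq\bigl(1+\frac1{6s}\bigr)t$. Here $N^*=\omega^3k^{\scO(k)}$ is the
integer defined in~\eqref{eq:parameters}. It does not depend on $t$.
\end{enumerate}
\end{lemma}

A deep clean frame would thus contain more than $n$ nodes with different supports.
So deep frames are not clean, and they provide the obstructions we need.

\begin{theorem}[Existence of obstructions]\label{thm:obstruction}
Let $d$ be one of the following integers, where $t\geq1$ is any integer:
\begin{align*}
d_*&=2\,(N^*)^{6s(\lceil\log\log n\rceil+1)}=(\log n)^{\scO(k\log\omega+k^2\log k)},\\
d_t&=\bigl(\lfloor n^{1/t}\rfloor+1\bigr)\bigl(\omega s^{t-1}+1\bigr)^{t-1}
\leq 2n^{1/t}(k\omega)^{t^2}.
\end{align*}
Then every convex set $A$ with $\hn(A)\geq d$ has an obstruction $(P,W)$ with
$|W|\leq d$, and one can be found in time $n^{\scO(d)}$.
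\end{theorem}

\begin{algorithm}[t]
\caption{\Alg}\label{alg:main}
\DontPrintSemicolon
\KwIn{a graph $G$, the number of classes $k$, and $d$ as in Theorem~\ref{thm:obstruction}}
\tcc{Step 1: lower the degree of monomials}
\For{$S\subseteq V$ with $|S|=d$, in order of increasing $|\conv(S)|$}{
  \eIf{some set $S'$ with $|S'|<d$ generates $\conv(S)$}{
    record the rule $X_S\to X_{S'}$\;}{
    build a frame on $\conv(S)$ and find an obstruction among its selections\;
    use it and earlier rules to record a rule rewriting $X_S$ in degree less than $d$\;}
}
\tcc{Step 2: list the hypotheses}
from the rules, compute a list of at most $n^d$ sets containing all $s$-polytopes\;
obtain $\scH_k$ by testing all $s$-tuples of sets from the list\;
\tcc{Step 3: predict}
run \textsc{Halving} on $\scH_k$, with the nodes in any order\;
\end{algorithm}

Algorithm~\ref{alg:main} puts these pieces together. There, $X_S$ is the monomial
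that indicates whether an $s$-polytope contains $S$. Steps~1 and~2 are detailed in
Appendix~\ref{app:list} and do not depend on the labels. The clique number need not
be given, as it can be computed by exhaustive search in time $n^{\scO(\omega)}$ and
$\omega\leq d$. We arrive at our main result.

\begin{theorem}[Mistake upper bound]\label{thm:main}
Let $G$ be a graph with $n$ nodes and clique number $\omega$. There is a number
\[
\Lambda=(\log n)^{\scO(k\log\omega+k^2\log k)}
\]
such that $|\scH_k|\leq2^\Lambda$, and \Alg\ runs in time $2^{\scO(\Lambda)}$ and makes
at most $\Lambda$ mistakes on every $y\in\scH_k$, in every order of the nodes. If
$k\omega\leq n^\eps$ for some $\eps\in(0,1]$, the same holds with
$\Lambda=2n^{6\eps^{1/3}}\log n$.
\end{theorem}

\paragraph{Correctness.}
We outline why supports grow; Appendix~\ref{app:growth} has the full argument. Choose
one mark $u_r$ from the support of each $w_r$. As the frame is clean, the $w_r$ can be
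colored with $s$ colors so that every node in the hull of a color class has one of the
marks chosen for that class. Repeat this with $t$ disjoint choices of marks. If
$N>\omega s^t$, then some $\omega+1$ of the nodes have a common color in each of the
$t$ colorings. Every node in their hull has at least one mark from each choice. If no
node had more, the mark from the first choice would define a free map with $\omega+1$
values, contradicting Lemma~\ref{lem:clique}. This proves part (a).

The number of nodes used in this argument is exponential in $t$, which is too costly
for a polylogarithmic bound. For part (b) we choose the marks at random. After pinning,
the color of $w_r$ is nearly independent of everything except its own mark. Each
support then splits fractionally into $s$ pieces, one per color, and we pass to
$\omega+1$ nodes whose pieces have almost the same sizes. Every node in their hull
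carries about one piece's worth of marks of each color, hence about $t$ marks in total.
By Lemma~\ref{lem:clique}, some node must carry substantially more than one piece of
the heaviest color. This is a gain of order $t/s$.

\subsection{Learning near-convex labelings}\label{sec:near}

Once $\scH_k$ is listed, the true labeling need not belong to it. Replacing
\textsc{Halving} by \textsc{Weighted Majority} \citep{littlestone1994} gives the
following.

\begin{corollary}\label{cor:near}
Let $\Lambda$ be as in Theorem~\ref{thm:main}. There is a deterministic algorithm
running in time $2^{\scO(\Lambda)}$ that makes at most $2.41(M^*+\Lambda)$ mistakes on
any $y\in[k]^V$, in any order. Here $M^*$ is the Hamming distance from $y$ to $\scH_k$,
which the algorithm is not told.
\end{corollary}

\subsection{Lower bounds}\label{sec:lower}

Any bound must depend on both $\omega$ and $k$. The part of the next proposition that
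concerns $\omega$ is the example of \citet{sokolov2025}.

\begin{proposition}\label{prop:lower}
For all $2\leq\omega,k\leq n$ there is a graph with $n$ nodes and clique number $\omega$
on which $\Msd(\scH_k)\geq\max(\omega,k-1)$.
\end{proposition}

Together with the second bound of Theorem~\ref{thm:main}, this gives an exact condition
for subpolynomial mistake bounds.

\begin{corollary}\label{cor:threshold}
Let $k(n),\omega(n)\in\{2,\dots,n\}$. The maximum of $\Msd(\scH_{k(n)})$ over all graphs
with $n$ nodes and clique number at most $\omega(n)$ is $n^{o(1)}$ if and only if
$k(n)\omega(n)=n^{o(1)}$. The same holds for online learning.
\end{corollary}

It is essential that all edges have the same length.

\begin{proposition}\label{prop:weighted}
For every $t\geq2$ there is a triangle-free graph on $n=t^2$ nodes with edge lengths in
$\{1,10\}$ on which, for convexity with respect to these lengths,
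$\Msd(\scH_2)\geq\sqrt n$.
\end{proposition}

\subsection{Bounds for specific graph families}\label{sec:families}

In this subsection $k$ is fixed.

\textit{Graphs of bounded clique number.}
This family includes triangle-free graphs and graphs of bounded degree, degeneracy or
chromatic number. On all of them we make $(\log n)^{\scO_{k,\omega}(1)}$ mistakes, however
large their clique minors are. Listing $\scH_k$ also solves the problems shown to be
NP-complete for general graphs by \citet{artigas2011} and \citet{seiffarth2023}.

\begin{corollary}\label{cor:partition}
Fix $k$ and $\omega$. On graphs of clique number at most $\omega$, one can find and count
the partitions into $k$ nonempty convex sets, and decide whether a partial labeling
extends to a convex $k$-labeling, in time $2^{(\log n)^{\scO_{k,\omega}(1)}}$. The
corresponding decision problems are therefore not NP-hard, unless every problem in NP
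can be solved in quasi-polynomial time.
\end{corollary}

\textit{Graphs with polylogarithmic cliques.}
If $\omega=(\log n)^{\scO(1)}$, the mistake bound is $2^{\scO_k((\log\log n)^2)}$.

\textit{Bipartite and minor-free graphs.}
Here the earlier results of \citet{grippo2016} and \citet{sokolov2025} remain stronger.
They yield $\scO(\log n)$ mistakes in polynomial time, with constants depending on $k$
and on the excluded minor.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with other learning models.}
Theorem~\ref{thm:main} bounds the size of the hypothesis space, so the freedom to choose
the order of the nodes is never used. The Natarajan and Littlestone dimensions of
$\scH_k$ are at most $\Lambda$ as well. Empirical risk minimization over $\scH_k$ takes
time $2^{\scO(\Lambda)}$, which gives proper learners in the PAC model.

\paragraph{Other metric spaces.}
Lemma~\ref{lem:clique} is the only place where our counting argument uses that $G$ is an
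unweighted graph. In any finite metric space, define intervals by equality in the
triangle inequality, and let $\kappa$ be the largest number of values of a free map on a
convex set. The same proofs give both bounds on $|\scH_k|$ with $\kappa$ in place of
$\omega$. Conversely, a convex set with such a map has at least $2^\kappa$ convex
$2$-labelings. So for fixed $k$, all convex subspaces have $2^{n^{o(1)}}$ convex
$k$-labelings if and only if $\kappa=n^{o(1)}$.

\paragraph{Open problems.}
For fixed $k\geq3$ and $\omega$, we do not know whether $|\scH_k|$ is polynomial in $n$,
or whether polylogarithmically many mistakes are achievable in polynomial time. A more
modest goal is to remove $\omega$ from the exponent of $\log n$. It appears because every
level of a frame spends $N^*$ blocks on one application of Lemma~\ref{lem:growth}, and we
do not know how to reuse the marks left over. Finally, it is open whether a self-directed
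learner with $k\geq3$ classes can avoid the dependence on $n$ on graphs of bounded clique
number.

\newpage
\appendix

\section{Graphs with no big clique}\label{app:clique}

The proof below starts from the familiar observation that a node whose class is not
determined by an edge is equidistant from its ends; compare
\citet[Lemma~1]{grippo2016} and \citet[Proposition~10]{nair2026}.

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Let $f$ be free on a nonempty convex set $H$. Let $Q\subseteq H$ be a largest clique on
which $f$ is injective. It suffices to show that $f(Q)=f(H)$. Suppose instead that some
value $j\in f(H)$ is missing from $f(Q)$.

Every $z\in H$ with $f(z)=j$ is equidistant from the nodes of $Q$. Indeed, if
$\dist(z,v)<\dist(z,v')$ for some $v,v'\in Q$, then $v\in I(z,v')$, although
$f(v)\notin\{j,f(v')\}$.

Choose such a node $z$ closest to $Q$. For $v\in Q$, let $z_v$ be the neighbor of $z$ on
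some shortest path from $z$ to $v$. Then $z_v\in H$ and $f(z_v)\in\{j,f(v)\}$. Since $z_v$
is closer to $Q$ than $z$ is, $f(z_v)=f(v)$. In particular the nodes $z_v$ are distinct.
If $z_v$ and $z_{v'}$ were not adjacent for some $v\neq v'$, then $z\in I(z_v,z_{v'})$,
although $j\notin\{f(v),f(v')\}$. Hence $\{z\}\cup\{z_v:v\in Q\}$ is a clique of size
$|Q|+1$ on which $f$ is injective, a contradiction.
\end{proof}

\section{Constructing frames}\label{app:frame}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We use induction on $L$.

\emph{Base case.} Let $L=0$, and let $S$ be an inclusion-minimal generating set of $K$.
Then $|S|\geq m$, so we can assign distinct nodes $z_u\in S$ to the $m$ marks. Extend
$\conv(S\setminus\{z_u\})\neq K$ to a coatom $B_u$ of $K$. This coatom does not contain
$z_u$, since it would otherwise contain $S$. Hence $\supp(z_u)=\{u\}$, which is (F2).
Conditions (F1) and (F3) are trivial.

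\emph{Splitting $K$.} Let $L\geq1$ and $D=mN^{L-1}$. For $S_0\subseteq K$, let
$\gamma(S_0)$ be the least size of a set $S\subseteq K$ such that $S_0\cup S$ generates
$K$. We have $\gamma(\emptyset)\geq ND$ and $\gamma(K)=0$, and adding a node to $S_0$ lowers
$\gamma$ by at most one. Adding nodes one by one, we thus find $S_0$ with
$\gamma(S_0)=ND$. Split a corresponding set $S$ into parts $S_1,\dots,S_N$ of size $D$, and
put $K_r=\conv(S_r)$ for $0\leq r\leq N$.

We will shrink the convex sets $K_1,\dots,K_N$ while keeping the following invariant:
\begin{equation}\label{eq:invariant}
K_r\subseteq\conv(S_r)\text{ for all }r,\qquad
K_0\cup K_1\cup\dots\cup K_N\text{ generates }K.
\end{equation}
It implies $\hn(K_r)\geq D$ for $r\geq1$. Otherwise we could replace $S_r$ in $S$ by a
smaller generating set of $K_r$, contradicting $\gamma(S_0)=ND$. Write $K_{-r}$ for the
union of the current sets $K_i$ with $0\leq i\leq N$ and $i\neq r$.

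\emph{Shrinking the blocks.} For $r=1,\dots,N$ in turn, do the following. Build an
$(m,N,L-1)$-frame on $K_r$ by induction, and denote its coatoms by $B'_u$. If
$B'_u\cup K_{-r}$ generates $K$ for one of its marks $u$, replace $K_r$ by $B'_u$, discard
the frame, and start again with the same $r$. Otherwise keep the frame and move on.

A replacement preserves~\eqref{eq:invariant} and makes $K_r$ smaller, so there are fewer
than $n$ replacements for each $r$. Later replacements only shrink $K_{-r}$. At the end,
therefore, $B'_u\cup K_{-r}$ does not generate $K$ for any $r$ and any mark $u$ of the
frame on $K_r$. Extend its hull to a coatom $B_u$ of $K$. Attach the $N$ trees to a new
root with block $K$, keeping all their blocks and marks.

\emph{Verification.} Let $u$ be a mark of the $r$-th subtree. The convex set $B_u\cap K_r$
contains the coatom $B'_u$ of $K_r$. It is not all of $K_r$, since $B_u$ would then equal
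$K$ by~\eqref{eq:invariant}. Hence
\begin{equation}\label{eq:trace}
B_u\cap K_r=B'_u\qquad\text{and}\qquad K_{-r}\subseteq B_u .
\end{equation}
So every node of $K_r$ has the same support in the new frame as in the frame on $K_r$.
This gives (F1) and (F2).

For (F3), first consider a selection at the root. By~\eqref{eq:trace}, its set $P$
contains $K_0$ and each $B'_{u_r}$. As $w_r\in K_r\setminus B'_{u_r}$ and $B'_{u_r}$ is a
coatom of $K_r$, the hull of $P\cup W$ contains every $K_r$. It therefore equals $K$. Now
consider a selection inside the $r$-th subtree, with marks $u_1,\dots,u_N$. Then $P$
contains $K_{-r}$ and $\bigcap_iB'_{u_i}$. By induction, the latter set together with $W$
generates $K_r$. Again $P\cup W$ generates $K$.

\emph{Runtime.} We find $S_0$ and $S$ by exhaustive search in time $n^{\scO(mN^L)}$. There
are at most $Nn\leq n^2$ recursive calls, and the other operations take polynomial time.
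The total time is $n^{\scO(L+mN^L)}=n^{\scO(mN^L)}$.
\end{proof}

\section{Growth of supports}\label{app:growth}

Since each $B_u$ is convex, in every frame we have
\begin{equation}\label{eq:support}
x\in\conv(S)\quad\Longrightarrow\quad\supp(x)\subseteq\bigcup_{z\in S}\supp(z).
\end{equation}

Assume the setting of Lemma~\ref{lem:growth}. Choose sets $T_r\subseteq\supp(w_r)$ of size
exactly $t$. By (F1), the supports of $w_1,\dots,w_N$ are pairwise disjoint. For
$J\subseteq[N]$, write $H_J=\conv(\{w_r:r\in J\})$.

Every tuple $\mathbf u=(u_1,\dots,u_N)\in T_1\times\dots\times T_N$ forms a selection with
the nodes $w_r$. As the frame is clean, we can fix a coloring $\chi(\mathbf u)\in[s]^N$ such
that $H_J\cap\bigcap_{r\in[N]}B_{u_r}=\emptyset$ for each of its color classes $J$. For any
$J\subseteq[N]$, call a partial tuple $(u_r)_{r\in J}$ \emph{monochromatic} if it extends to
a full tuple $\mathbf u$ such that $\chi(\mathbf u)$ is constant on $J$. Then
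\begin{equation}\label{eq:cover}
(u_r)_{r\in J}\text{ monochromatic},\ x\in H_J
\quad\Longrightarrow\quad u_r\in\supp(x)\text{ for some }r\in J.
\end{equation}
Indeed, $x$ lies in the hull of a color class of $\chi(\mathbf u)$, so $x\notin B_{u_r}$ for
some $r\in[N]$. By~\eqref{eq:support} and the disjointness of the supports, this $r$ belongs
to $J$.

\subsection{Gaining one mark}

\begin{proof}[Proof of Lemma~\ref{lem:growth}(a)]
Write $T_r=\{u_r^1,\dots,u_r^t\}$ and $\mathbf u^i=(u_1^i,\dots,u_N^i)$. Since $N>\omega s^t$,
there is a set $J$ of $\omega+1$ indices on which each of the colorings
$\chi(\mathbf u^1),\dots,\chi(\mathbf u^t)$ is constant. By~\eqref{eq:cover}, for every
$x\in H_J$ and every $i\in[t]$, the support of $x$ contains a mark $u_r^i$ with $r\in J$.

Suppose that $|\supp(x)|\leq t$ for all $x\in H_J$. Then for each $x\in H_J$ there is exactly
one index $r=f(x)\in J$ with $u_r^1\in\supp(x)$. The map $f$ is free by~\eqref{eq:support},
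and $f(w_r)=r$ for all $r\in J$. This contradicts Lemma~\ref{lem:clique}.
\end{proof}

\subsection{Making the colors nearly independent}

Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
R=\omega+1,\qquad \eta=\frac1{40s},\qquad g=\frac s\eta,\qquad b_1=8Rg,\\
b=b_1(g+1)^s,\qquad q=\frac{4bs}{\eta^2},\qquad N^*=2q^2b .
\end{gathered}
\end{equation}
All of these except $\eta$ are integers, and $N^*=\omega^3k^{\scO(k)}$. The next lemma holds
for an arbitrary map $\chi:T_1\times\dots\times T_N\to[s]^N$.

\begin{lemma}\label{lem:pinning}
Let $N\geq N^*$. There are a set $J\subseteq[N]$ of size $R$, weights $p_1,\dots,p_s\geq0$,
and probability distributions $\nu_{r,c}$ on $T_r$ for $r\in J$ and $c\in[s]$, such that
\begin{enumerate}
\item[(i)] $\sum_cp_c\geq1-\eta$;
\item[(ii)] $\sum_cp_c\,\nu_{r,c}(u)\leq1/t$ for all $r\in J$ and $u\in T_r$;
\item[(iii)] $\sum_cp_ce_c\leq\eta$, where $e_c$ is the probability that a tuple drawn from
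$\bigotimes_{r\in J}\nu_{r,c}$ is not monochromatic.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: pinning.} Entropies are measured in nats. Let $\mathbf u$ be uniformly random,
let $c_r=\chi(\mathbf u)_r$, and let $Y_r=(u_r,c_r)$. Let $\pi$ be an independent uniformly
random permutation of $[N]$, and put $Z_i=(\pi,Y_{\pi(1)},\dots,Y_{\pi(i)})$. For $0\leq i<N$
define
\[
h_i=H\bigl(c_{\pi(i+1)}\mid u_{\pi(i+1)},Z_i\bigr).
\]
By symmetry, replacing $\pi(i+1)$ by any later entry of $\pi$ does not change this value.
As conditioning does not increase entropy, $\ln s\geq h_0\geq h_1\geq\dots\geq0$. Hence some
$j\in\{0,b,\dots,(q-1)b\}$ satisfies
\begin{equation}\label{eq:flat}
h_j-h_{j+b}\leq\frac{\ln s}q .
\end{equation}

For a fixed set $F$ of $i$ indices, $Y_F$ is a function of $\mathbf u$ with at most $(ts)^i$
values, and it includes $u_F$. Therefore
\[
H(u_{[N]\setminus F}\mid Y_F)=H(\mathbf u)-H(Y_F)\geq(N-i)\ln t-i\ln s .
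\]
By subadditivity and averaging, for $i<qb$ we obtain
\begin{equation}\label{eq:uniform}
H\bigl(u_{\pi(i+1)}\mid Z_i\bigr)\geq\ln t-\frac{i\ln s}{N-i}\geq\ln t-\frac{\ln s}q .
\end{equation}

Given $Z_j$, let $J_0=\{\pi(j+1),\dots,\pi(j+b)\}$, and let $\lambda$ be the conditional law
of $Y_{J_0}$. Let $\mu=\bigotimes_{r\in J_0}\mu_r$, where
\[
\mu_r(u,c)=\frac1t\Pr[c_r=c\mid u_r=u,\,Z_j].
\]
If $u_r=u$ has conditional probability zero, use an arbitrary distribution of the color.
By the chain rule, \eqref{eq:flat} and~\eqref{eq:uniform},
\begin{align*}
\mathbb E\,\KL(\lambda\,\|\,\mu)
&=b(\ln t+h_j)-H(Y_{J_0}\mid Z_j)\\
&=\sum_{i=j}^{j+b-1}\Bigl(\ln t-H\bigl(u_{\pi(i+1)}\mid Z_i\bigr)+h_j-h_i\Bigr)
\leq\frac{2b\ln s}q\leq\frac{\eta^2}2 .
\end{align*}
Fix a value of $Z_j$ with $\KL(\lambda\,\|\,\mu)\leq\eta^2/2$. By Pinsker's inequality,
$\lambda$ and $\mu$ are within total variation distance $\eta/2$. Call an assignment of marks
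and colors to $J_0$ \emph{realizable} if it is the restriction of
$(\mathbf u,\chi(\mathbf u))$ for some $\mathbf u$. A sample from $\lambda$ is always
realizable. So a sample from $\mu$ is realizable with probability at least $1-\eta/2$.

\emph{Step 2: matching the color weights.} For $r\in J_0$, let
$p_{r,c}=\mu_r(T_r\times\{c\})$. Round these numbers down to multiples of $1/g$. There are at
most $(g+1)^s$ rounded vectors, so some set $J_1\subseteq J_0$ of $b_1$ indices shares one
rounded vector $(p_1,\dots,p_s)$. We have $1-\eta=1-s/g\leq\sum_cp_c\leq1$, which gives (i).
For $r\in J_1$, put $\nu_{r,c}(u)=\mu_r(u,c)/p_{r,c}$ if $p_c>0$, and choose $\nu_{r,c}$
arbitrarily otherwise. Then (ii) follows from $p_c\leq p_{r,c}$ and $\sum_c\mu_r(u,c)=1/t$.

\emph{Step 3: choosing $J$.} For an $R$-subset $J$ of $J_1$, let $e_c(J)$ be the probability
in (iii). Fix $c$ with $p_c>0$, so that $p_c\geq1/g$. Draw a sample from $\mu$, and keep each
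$r\in J_1$ that has color $c$ independently with probability $p_c/p_{r,c}$. Overall, the
indices of $J_1$ are kept independently with probability $p_c$. Given the set of kept
indices, their marks are independent with laws $\nu_{r,c}$.

The number of kept indices is binomial with mean at least $8R$. By Chebyshev's inequality, it
is at least $R$ with probability at least $1/2$. Condition on this event, and let $J$ be a
uniformly random $R$-subset of the kept indices. Then $J$ is uniform among the $R$-subsets of
$J_1$, and given $J$, its marks have law $\bigotimes_{r\in J}\nu_{r,c}$. They are monochromatic
whenever the sample is realizable, which fails with conditional probability at most $\eta$.
So the average of $e_c(J)$ over all $R$-subsets $J$ of $J_1$ is at most $\eta$. Multiplying by
$p_c$ and summing over $c$ shows that some $J$ satisfies (iii).
\end{proof}

\subsection{Gaining a constant fraction of marks}

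\begin{proof}[Proof of Lemma~\ref{lem:growth}(b)]
Take $J$, $p_c$, $\nu_{r,c}$ and $e_c$ from Lemma~\ref{lem:pinning}. For $x\in H_J$ define
\[
a_{r,c}(x)=\nu_{r,c}\bigl(\supp(x)\cap T_r\bigr),\qquad
\sigma_c(x)=\sum_{r\in J}a_{r,c}(x).
\]
By~\eqref{eq:cover}, a tuple on $J$ that avoids $\supp(x)$ is not monochromatic. Hence
\begin{equation}\label{eq:conservation}
1-\sigma_c(x)\leq\prod_{r\in J}\bigl(1-a_{r,c}(x)\bigr)\leq e_c
\qquad\text{for all }x\in H_J,\ c\in[s].
\end{equation}
Since the sets $T_r$ are disjoint, (ii) gives
\begin{equation}\label{eq:mass}
\frac{|\supp(x)|}t\geq\sum_cp_c\,\sigma_c(x).
\end{equation}
Rename the colors so that $p_1$ is the largest weight. By (i) and (iii),
$p_1\geq\frac{39}{40s}$ and $e_1\leq\eta/p_1\leq\frac1{39}$.

We claim that some $x\in H_J$ has $\sigma_1(x)\geq5/4$. Suppose not, and let $x\in H_J$. By
concavity of the logarithm, $1-a\geq10^{-10a/9}$ for $a\in[0,9/10]$. If $a_{r,1}(x)\leq9/10$
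held for all $r\in J$, we would get
\[
\prod_{r\in J}\bigl(1-a_{r,1}(x)\bigr)\geq10^{-10\sigma_1(x)/9}>10^{-3/2}>\frac1{39},
\]
contradicting~\eqref{eq:conservation}. So there is an index $f(x)\in J$ with
$a_{f(x),1}(x)>9/10$. All other indices $r$ satisfy $a_{r,1}(x)<5/4-9/10=7/20$.

Now let $x,x'\in H_J$, $z\in I(x,x')$ and $r\notin\{f(x),f(x')\}$. By~\eqref{eq:support},
\[
a_{r,1}(z)\leq a_{r,1}(x)+a_{r,1}(x')<\frac7{10},
\]
so $f(z)\neq r$. Thus $f$ is free on $H_J$. Moreover $f(w_r)=r$ for all $r\in J$, because
$a_{r,1}(w_r)=1$. As $|J|=\omega+1$, this contradicts Lemma~\ref{lem:clique} and proves the
claim.

For a node $x$ as in the claim, \eqref{eq:mass} and~\eqref{eq:conservation} yield
\[
\frac{|\supp(x)|}t\geq\sum_cp_c(1-e_c)+\frac{p_1}4
\geq1-2\eta+\frac{39}{160s}=1+\frac{31}{160s}>1+\frac1{6s}.\qedhere
\]
\end{proof}

\subsection{Existence of obstructions}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
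We write $d=mN^L$ and choose target sizes $\tau_0,\dots,\tau_L$ as follows.
\begin{itemize}
\item For $d=d_*$, let $m=2$, $N=N^*$, $L=6s(\lceil\log\log n\rceil+1)$ and
$\tau_\ell=(1+\frac1{6s})^\ell$. Since $(1+\frac1{6s})^{6s}\geq2$, we have
$\tau_L\geq2\log n$. Also $L\leq18s\log\log n$, so $d_*\leq2(\log n)^{18s\log N^*}$. This
gives the stated estimate.
\item For $d=d_t$, let $m=\lfloor n^{1/t}\rfloor+1$, $N=\omega s^{t-1}+1$, $L=t-1$ and
$\tau_\ell=\ell+1$. The stated estimate follows from $m\leq2n^{1/t}$ and $N\leq(k\omega)^t$.
\end{itemize}
In both cases $\tau_0=1$ and $m^{\tau_L}>n$.

Let $\hn(A)\geq d$, and build an $(m,N,L)$-frame on $A$ by Lemma~\ref{lem:frame}. Suppose that
it is clean. Let $\xi$ be any set containing exactly one mark from each leaf. We claim that
the block of every vertex at height $\ell$ contains a node $x$ with $\supp(x)\subseteq\xi$ and
$|\supp(x)|\geq\tau_\ell$. For $\ell=0$ this is (F2). For a vertex at height $\ell+1$, take
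such a node from the block of each child. Apply Lemma~\ref{lem:growth} with support size
$\lceil\tau_\ell\rceil$, using part (b) for $d_*$ and part (a) for $d_t$. The resulting node
lies in the parent block by (F1). Its support has size at least $\tau_{\ell+1}$, and it is
contained in $\xi$ by~\eqref{eq:support}. This proves the claim.

Now choose the marks of $\xi$ independently and uniformly at random. For a fixed node $x$,
the probability that $\supp(x)\subseteq\xi$ is at most $m^{-|\supp(x)|}$. The claim for the
root and a union bound over the nodes give $1\leq n\,m^{-\tau_L}$, a contradiction.

So the frame is not clean, and the pair of some selection is an obstruction for $A$. In
particular $L\geq1$, and $|W|=N\leq d\leq n$. To find the obstruction, try all of the at most
$d(nd)^N$ selections, and all $s^N$ colorings of each. This takes time $n^{\scO(d)}$.
\end{proof}

\section{Analysis of the algorithm}\label{app:list}

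\begin{proof}[Proof of Proposition~\ref{prop:list}]
We work over $\mathbb F_2$ with one variable $X_v$ for each node, and write
$X_S=\prod_{v\in S}X_v$. A polynomial is evaluated at a set $C\subseteq V$ by setting $X_v=1$
exactly for $v\in C$. On convex sets, $X_S$ and $X_{\conv(S)}$ agree. Let $\scL$ be the space
of multilinear polynomials of degree less than $d$. Its dimension is
$\sum_{i<d}\binom ni\leq n^d$. A \emph{rule} for $S\subseteq V$ is a polynomial
$\rho_S\in\scL$ that uses only variables from $\conv(S)$ and agrees with $X_S$ on all
$s$-polytopes.

\emph{Step 1: computing rules.} Suppose that $B$ is convex and rules are known for all
$d$-subsets of $B$. Then we can compute a rule for $B$ in time $n^{\scO(d)}$. Start from the
constant $1$ and multiply by the variables of $B$ one at a time. After each multiplication,
use $X_v^2=X_v$ and replace every monomial of degree $d$ by its rule. Since $B$ is convex,
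only variables from $B$ ever appear.

We now construct rules for all $d$-sets $S$, in order of increasing $|\conv(S)|$. Let
$A=\conv(S)$. If $A$ is generated by a set $S'$ with $|S'|<d$, take $\rho_S=X_{S'}$. Otherwise
$A$ has an obstruction $(P,W)$. No $s$-polytope $C$ satisfies $P\subseteq C$ and
$W\cap C=\emptyset$, for the $s$ convex sets whose union is $V\setminus C$ would split $W$ in
violation of (O3). So $X_P\prod_{w\in W}(1+X_w)$ vanishes on all $s$-polytopes. Expanding the
product and using (O1), we get
\[
X_S=X_A=\sum_{W'\subsetneq W}X_{\conv(P\cup W')}\qquad\text{on all $s$-polytopes.}
\]
By (O2), each $B=\conv(P\cup W')$ in this sum is a proper subset of $A$. All $d$-subsets of $B$
have therefore been treated already, and we can compute a rule for $B$. The sum of these rules
is a rule for $S$.

\emph{Step 2: listing the polytopes.} For $v\in V$, define a linear map $\Phi_v:\scL\to\scL$ by
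\[
\Phi_v(X_S)=
\begin{cases}
X_{S\cup\{v\}}&\text{if }|S\cup\{v\}|<d,\\
\rho_{S\cup\{v\}}&\text{if }|S\cup\{v\}|=d.
\end{cases}
\]
Number the nodes $v_1,\dots,v_n$. For $\beta\in\{0,1\}^j$, let $E_\beta$ be the space of linear
functionals $\varphi$ on $\scL$ such that $\varphi\circ\Phi_{v_i}=\beta_i\varphi$ for all
$i\leq j$. The spaces $E_{\beta0}$ and $E_{\beta1}$ lie in $E_\beta$ and intersect only in $0$.
By induction on $j$,
\[
\sum_{\beta\in\{0,1\}^j}\dim E_\beta\leq\dim\scL\leq n^d .
\]
So for each length $j$, at most $n^d$ strings $\beta$ have $E_\beta\neq\{0\}$. We find them by
extending those of length $j-1$ and using Gaussian elimination.

Let $C$ be an $s$-polytope, and let $\varphi_C$ be evaluation at $C$. This functional is nonzero,
as $\varphi_C(1)=1$. Since the rules are valid at $C$, the composition $\varphi_C\circ\Phi_v$
equals $\varphi_C$ if $v\in C$ and $0$ otherwise. Hence the indicator vector of $C$ is among the
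at most $n^d$ surviving strings of length $n$.

A labeling in $\scH_k$ is determined by its first $s$ classes, and these are $s$-polytopes. Thus
$|\scH_k|\leq n^{sd}$. To list $\scH_k$, we go through all $s$-tuples of surviving sets. We keep
those whose members are disjoint and convex and whose union has a convex complement.

\emph{Runtime.} Suppose that obstructions with $|W|\leq d$ are found in time $n^{\scO(d)}$. Then
each sum in Step~1 has fewer than $2^d$ terms, and Step~1 takes time $n^{\scO(d)}$. The surviving
strings are also found in time $n^{\scO(d)}$, and testing the tuples takes time $n^{\scO(kd)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be as in Theorem~\ref{thm:obstruction}. By Proposition~\ref{prop:list},
$\log|\scH_k|\leq kd\log n$, and $\scH_k$ is listed in time $2^{\scO(kd\log n)}$. When
\textsc{Halving} errs, the true label is no more frequent than the predicted one, so at most half
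of the consistent hypotheses survive. It thus makes at most $\log|\scH_k|$ mistakes. All claims
therefore hold for any $\Lambda\geq kd\log n$.

Taking $d=d_*$ gives the first bound. For the second, take $d=d_t$ with
$t=\lceil\eps^{-1/3}\rceil\leq2\eps^{-1/3}$. Then
$d\leq2n^{1/t+\eps t^2}\leq2n^{5\eps^{1/3}}$ and $k\leq n^\eps\leq n^{\eps^{1/3}}$. Hence
$kd\log n\leq2n^{6\eps^{1/3}}\log n$.
\end{proof}

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Give weight $1$ to each hypothesis in $\scH_k$, and always predict a label of largest total weight.
After a mistake, halve the weight of every hypothesis that is wrong on the current node. These
hypotheses hold at least half of the weight, so the total shrinks to at most $3/4$ of its value.
Each node is presented once, so a hypothesis closest to $y$ keeps weight at least $2^{-M^*}$. After
$M$ mistakes we thus have $2^{-M^*}\leq2^\Lambda(3/4)^M$. The bound follows from
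$1/\log(4/3)<2.41$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a path $v_1,\dots,v_n$ and add all edges among $v_1,\dots,v_\omega$. Consider the $\omega$ groups
$\{v_1\},\dots,\{v_{\omega-1}\}$ and $\{v_\omega,\dots,v_n\}$. Every union of groups is convex. The
adversary can therefore contradict the first prediction made in each group and give the whole group
that label. This forces $\omega$ mistakes.

Next, cut the sequence $v_1,\dots,v_n$ into $k$ nonempty runs of consecutive nodes. Each run is convex.
The adversary gives the runs distinct labels, fixing the label of a run when the learner first enters
it. As long as two labels are unused, it can choose one that differs from the prediction. This forces
$k-1$ mistakes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
Take $t$ disjoint stars with edges of length $1$, where the $i$-th star has a leaf $\ell_{ij}$ for each
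$j\neq i$. Join $\ell_{ij}$ to $\ell_{ji}$ by an edge of length $10$. The graph has $t^2$ nodes and no
triangle. Two nodes of one star are at distance at most $2$, so a shortest path between them uses no long
edge. Two nodes of different stars are at distance at most $14$, so a shortest path between them uses
exactly one long edge and stays in their two stars. Hence every union of stars is convex, and the adversary
can force one mistake per star.
\end{proof}

Corollary~\ref{cor:threshold} follows from Proposition~\ref{prop:lower} and the second bound of
Theorem~\ref{thm:main}. Corollary~\ref{cor:partition} follows by inspecting the list of $\scH_k$ computed
by \Alg.

\end{document}
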